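# DUAL CODES KEEP LIPSCHITZ NETWORKS HARD AT CRITICAL REACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Is a neural network easy to learn when it varies as slowly as its data manifold bends? Shallow ReLU networks are exponentially hard to learn on curves in $[0,1]^n$ of reach $\Theta(\sqrt n)$. The known hard networks, however, reverse their labels within constant distance of the curve. A target that respects the scale of the geometry would be $n$ times less steep.

We determine the cost of learning such targets. Consider one-hidden-layer networks of width $W\ge n^C$ that are globally $L/\sqrt n$-Lipschitz, and put $k=(L/\epsilon)^2\log W$. For $L\ge C\epsilon$ and $k\le cn$, learning them to squared error $\epsilon^2$ has noise-free statistical-query complexity $(n/k)^{\Omega(k)}$ under a subgaussian law on a curve of reach $\Theta(\sqrt n)$. Polynomial regression attains this exponent under every subgaussian law, with no bound on volume or weights.

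In particular, at polynomial width the cost is $n^{\Theta(\log n)}$ when the rescaled diameter, reach, intrinsic dimension, Lipschitz constant, and accuracy are all constants. Subexponential Learning with Rounding excludes every polynomial-time learner in this regime. With a second hidden layer, polylogarithmic $L$ already forces complexity $\exp(n^{1-\delta})$.

The construction places a broad bump on every word of a small-bias code. The Johnson bound controls the slope of their signed sum, and the dual code compresses that sum into one small hidden layer.

## 1 INTRODUCTION

The manifold hypothesis assigns a length scale to data. At distances below the reach, a manifold is nearly flat and nearby points have unique projections onto it. One expects meaningful labels to vary on the same scale, and one hopes that this joint regularity makes learning tractable.

Existing lower bounds constrain only the manifold. Kiani et al. (2024) proved that shallow ReLU networks are hard to learn on curves in $[0,1]^n$ of reach $n^\alpha$, for $\alpha<1/2$. Dewasurendra (n.d.) used small-bias codes to obtain the largest possible order, $\Theta(\sqrt n)$. In that construction the code coordinates supply the reach, while the target reads only unprotected message coordinates. Moving one of them by $1/2$ reverses the label. The hard networks have slope $\Theta(\sqrt n)$ on a curve of curvature $O(1/\sqrt n)$.

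This leaves open whether the hardness comes from steepness. To isolate the question, rescale the cube to diameter one and let $L$ be the Lipschitz constant of the target on the whole ambient space. The construction above has $L=\Theta(n)$. We ask what happens down to $L=O(1)$, where no geometric parameter is large.

The answer is governed by

$$k=(L/\epsilon)^2\log W,$$

where $W$ is the width and $\epsilon^2$ is the squared error. Under subgaussian laws the worst-case complexity is $(n/k)^{\Theta(k)}$. Regularity of the target thus removes exponential hardness, even on manifolds of exponential volume. It does not give polynomial time, because the factor $\log W$ is necessary.

A slowly varying target must tolerate corruption of a constant fraction of its input. Our hard networks therefore have to decode, using one hidden layer. Let $u_z(x)$ be a smooth correlation between $x$ and the codeword $(\langle R_i,z\rangle)_{i\le N}$ of a message $z\in\mathbb F_2^m$. We build a bump of radius $\Theta(\sqrt n)$ from high powers of $u_z$, and add the bumps with parity signs. There are superpolynomially many bumps. However, the Fourier coefficients of $\sum_z(-1)^{\langle S,z\rangle}u_z^t$ are nonnegative, with total mass

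$$2^m\Pr[R_{i_1}+\dots+R_{i_t}=S]\le 1+2^m\beta^t, \tag{1}$$

where $\beta$ is the bias of the code. This is at most two for $t\asymp\log n$ and $m\asymp\log^2n$. Polynomially many sampled frequencies then reproduce the sum and its gradient everywhere.

The upper bound reverses this picture. A Lipschitz network is barely changed by Gaussian noise of norm $\epsilon\sqrt n/L$. That noise damps the high frequencies of each unit below $1/W$, and what remains is close to a polynomial of degree $O(k)$.

**Contributions.**

1. We prove a noise-free, full statistical-query (SQ) lower bound of $(n/k)^{\Omega(k)}$ at critical reach. To our knowledge, it is the first superpolynomial lower bound for learning shallow networks with constant radius, global Lipschitz constant, and accuracy.
2. We match the exponent under all subgaussian laws.
3. With no assumption on the law, we locate the onset of $\exp(\Omega(n))$ hardness at $L=\Theta(\sqrt{n/\log n})$, for polynomial width and small constant error.
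4. We extend the lower bound to all efficient learners under subexponential Learning with Rounding (LWR).
5. We show that the upper bound fails with two hidden layers, even for constant $L$.

## 2 RELATED WORK

**Learning under the manifold hypothesis.** The closest works are Kiani et al. (2024) and Dewasurendra (n.d.). We use the latter's abstract curve and its method of transferring reach through a sparse isometry. Our lower bound differs in how the target reads the code. The positive results of Kiani et al. need a polynomial-size cover of the manifold, which our algorithm does not.

Table 1: Results in the normalization where the input has radius $O(1)$. Width is polynomial.

| Result | Input law | Hidden layers | $L/\epsilon$ | SQ complexity |
|---|---|---|---|---|
| Chen et al. (2022) | Gaussian | two | $n^{\Omega(1)}$ | superpolynomial |
| Kiani et al. (2024) | subcritical reach | one | $n^{\Omega(1)}$ | $\exp(n^{\Omega(1)})$ |
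| Dewasurendra (n.d.) | critical reach | one | $\Theta(n)$ | $\exp(\Omega(n))$ |
| Theorems 1 and 2 | critical reach, subgaussian | one | large constant | $n^{\Theta(\log n)}$ |
| Theorem 4 | critical reach, subgaussian | two | $\operatorname{polylog}n$ | at least $\exp(n^{1-\delta})$ |

**Lipschitz and robust targets.** Safran et al. (2019) argued that radius, slope, and accuracy should all be fixed before a lower bound is attributed to dimension. Safran et al. (2024) proved an approximation lower bound in that regime, for a target that shallow networks cannot represent. Our targets are themselves shallow. Gaussian and uniform Boolean inputs cannot give hardness here, since concentration makes every target with $L=O(1)$ nearly constant. If the slopes of the individual units have bounded sum, kernel methods learn in polynomial time at fixed accuracy (Goel et al., 2017). We bound only the slope of the network. Bubeck et al. (2019) and Degwekar et al. (2019) construct tasks whose robust classifiers are hard to find, the latter using codes. They do not require those classifiers to be shallow or Lipschitz.

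**Techniques.** Approximating a periodic sum of bumps by sampled dual vectors is an idea of Aharonov & Regev (2005), and is related to the sampling argument in Barron (1993). High powers of correlations appear in dense associative memories (Krotov & Hopfield, 2016). We additionally need a dimension-free slope and exact labels. Polynomial approximation after Gaussian smoothing is developed for low-dimensional concepts by Chandrasekaran et al. (2024) and Koehler & Wu (2025). We apply that approach unit by unit. Section 9 uses the self-correction argument of Rubinfeld & Sudan (1996) on a lifted code (Guo et al., 2013).

## 3 SETTING AND MAIN RESULTS

Throughout, $n$ is sufficiently large, and $c,C$ denote positive universal constants. Norms are Euclidean and logarithms are natural unless marked.

Call $f:\mathbb R^n\to\mathbb R$ *$L$-regular* if it is $L/\sqrt n$-Lipschitz on $\mathbb R^n$ and $|f|\le1$ on $[0,1]^n$. Let $\mathcal N(W,L)$ be the set of $L$-regular one-hidden-layer ReLU networks of width at most $W$. Their weights are unrestricted.

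The reach of a set is the largest radius within which nearest points are unique. A law is *critical* if it is supported on a connected closed $C^\infty$ curve in $[0,1]^n$ of reach at least $c\sqrt n$, and has density in $[c,C]$ with respect to normalized arclength. A law with mean $\mu$ is *$K$-subgaussian* if some $Q\succeq0$ with $\operatorname{tr}Q\le Kn$ satisfies

$$\mathbb E\exp\langle w,X-\mu\rangle\le\exp(w^\top Qw/2)\qquad\text{for all }w.$$

This allows strong correlations, including repeated coordinates.

A statistical query is any function $\psi(x,y)\in[-1,1]$, and it is answered within $\tau$ of $\mathbb E\psi(X,f(X))$. To *learn to error $\epsilon^2$* is to output, with probability at least $2/3$, any $h$ with $\mathbb E(h(X)-f(X))^2\le\epsilon^2$. SQ learners know the input law. As above, $k=(L/\epsilon)^2\log W$.

**Theorem 1** (Lipschitz hardness at critical reach)**.** *Suppose $0<\epsilon\le c$, $L\ge C\epsilon$, $W\ge n^C$, and $k\le cn$. There is a critical $C$-subgaussian law under which learning $\mathcal N(W,L)$ to error $\epsilon^2$ from noise-free labels takes at least*

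$$c\,\tau^2(n/k)^{ck}$$

*queries of tolerance $\tau$.*

**Theorem 2** (Matching algorithm)**.** *Suppose $0<\epsilon\le1$, $L\ge\epsilon$, $W\ge2$, and $k\le n$. Polynomial regression of degree $d$ learns $\mathcal N(W,L)$ to error $\epsilon^2$ with $\operatorname{poly}\big(\binom{n+d}{d},1/\epsilon\big)$ examples and arithmetic operations, where*

1. *$d=O(Kk)$ under every $K$-subgaussian law on $[0,1]^n$, for $K\ge1$;*
2. *$d=O(\sqrt{nk})$ under every law on $[0,1]^n$.*

*The same bound holds for the query count and inverse tolerance of an SQ learner.*

Fix a small constant $\epsilon$ and take $W=n^C$. At $L=1$, the two theorems give complexity $n^{\Theta(\log n)}$ over subgaussian laws. This slope is optimal up to a constant, since a constant hypothesis succeeds when $L\le2\epsilon$.

At the other end, Theorem 1 gives $\exp(\Omega(n))$ hardness for $L=\Theta(\sqrt{n/\log n})$. For any asymptotically smaller $L$, Theorem 2 gives $\exp(o(n))$ time under every law.

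For the next result, let $q=q(m)$ be a power of two with $m\le q\le\operatorname{poly}(m)$. For $s,z\in\mathbb Z_q^m$, put $g_s(z)=1$ if $\langle s,z\rangle\bmod q$ lies in $[0,q/2)$, and $g_s(z)=-1$ otherwise. The LWR problem (Banerjee et al., 2012) is to distinguish examples $(z,g_s(z))$, with uniform $z$ and one uniform secret $s$, from examples with random labels.

**Corollary 3** (Hardness for all efficient learners)**.** *Assume that, for some such $q$, LWR cannot be solved with constant advantage in time $\exp(O(\sqrt{m\log m}))$. Then no polynomial-time algorithm learns $\mathcal N(n^C,1)$ to error $c$ from noise-free examples under all critical laws. This holds even if it receives a sampler for the law and may output any efficiently evaluable hypothesis.*

**Theorem 4** (A second hidden layer)**.** *Fix $a\ge1$ and $0<\delta<1$. In each case below there is a critical $C$-subgaussian law under which learning polynomial-width, $L$-regular, two-hidden-layer ReLU networks to error $1/16$ from noise-free labels takes*

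1. *at least $\tau^2\exp(\log^an)$ queries, for a constant $L=L(a)$;*
2. *at least $\tau^2\exp(n^{1-\delta})$ queries, for $L=(\log n)^{O(1/\delta)}$.*

## 4 A MASKED CODED CURVE

Let $q\ge2$ be a power of two and $G=\mathbb Z_q^m$. Only Corollary 3 needs $q>2$. Write $\mathrm e(t)=\exp(2\pi\mathrm it)$ and $\chi_S(z)=\mathrm e(\langle S,z\rangle/q)$.

Put $N_0=\lfloor n/4000\rfloor$, and fix a list $R_1,\dots,R_N\in G$ with $N\le N_0$. For $x\in\mathbb R^n$, set $y_i=x_i+x_{N+i}$. We say that $x\in[0,1]^n$ *encodes* $z$ if

$$y_i\equiv\langle R_i,z\rangle/q\pmod 1\qquad(1\le i\le N).$$

Splitting each symbol between two coordinates leaves room for a random mask. The mask makes the law subgaussian even when $G$ is small.

**Lemma 5** (Every code lies along a critical curve)**.** *If $|G|\le2^N$, there is a random pair $(X,Z)$ such that:*

1. *the law of $X$ is critical and $C\log q$-subgaussian;*
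2. *$Z$ is uniform on $G$, and $X$ encodes $Z$ except with probability at most $2^{1-N_0}$.*

*A polynomial-time sampler for $X$ given $Z$ can be constructed in randomized polynomial time, with failure probability $e^{-\Omega(n)}$.*

The curve holds its first $2N$ coordinates fixed for exponentially long stretches, while a second code supplies the reach. The proof is in Appendix A.

The list is *$\beta$-biased* if $|N^{-1}\sum_i\chi_{R_i}(z)|\le\beta$ for all $z\ne0$. Apply Hoeffding's inequality to real and imaginary parts and take a union bound. With probability at least $1-4|G|^{-3}$, a uniform list is $\beta$-biased for

$$\beta=4\sqrt{\log|G|/N}. \tag{2}$$

## 5 ONE LIPSCHITZ LAYER READS THE CODE

### 5.1 From Fourier sums to networks

Fix an even $C^\infty$ function $\phi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Write $\phi(t)=\int\widehat\phi(s)\mathrm e(st)\,ds$. For $T\ge1$, define

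$$\mathcal A_TF(x)=\int\widehat\phi(s)\,F\big((1+s/T)x\big)\,ds.$$

This operator multiplies $\mathrm e(\langle w,x\rangle)$ by $\phi(\langle w,x\rangle/T)$, so it leaves each wave finitely many oscillations. Since it averages dilates, it increases the supremum norm and the Lipschitz constant by at most the universal factor $\int(1+|s|)|\widehat\phi(s)|\,ds$. Let $\|F\|_*=\sup|F|+\operatorname{Lip}(F)$, taken over $\mathbb R^n$.

**Lemma 6** (Exact compilation)**.** *Let $F(x)=\sum_wc_w\mathrm e(\langle w,x\rangle)$, where $w\in\mathbb Z^n$, $\|w\|_1\le D$, the $c_w$ are real, and $\sum|c_w|\le B$. For positive integers $T,q$ and $0<\eta<1$, there is a one-hidden-layer ReLU network $f$, with complex output weights and width $\operatorname{poly}(n,B,D,T,q,1/\eta)$, such that:*

1. *$\|f-\mathcal A_TF\|_*\le\eta$;*
2. *$f(x)=F(x)$ whenever the numbers $\langle w,x\rangle$ with $c_w\ne0$ lie in $[-T,T]\cap q^{-1}\mathbb Z$ and agree modulo one.*

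Appendix B proves this by sampling frequencies. The second property matters because a full statistical query could exploit even a tiny error in the labels.

### 5.2 Broad bumps with a small spectrum

**Proposition 7** (Lipschitz lifting)**.** *Let $\ell\ge2$ be even, let $j\ge2$ be an integer, and put $\kappa=\ell j$. Suppose the list is $\beta$-biased and*

$$|G|\,(8\beta)^{\kappa/2}\le1. \tag{3}$$

*Let $g:G\to[-1,1]$ have at most $q$ nonzero Fourier coefficients. There is a one-hidden-layer ReLU network $f$ of width $\operatorname{poly}(n,\ell,2^j,q)$ with*

$$|f|\le C,\qquad\operatorname{Lip}(f)\le C\sqrt{\ell/N}\qquad\text{on }\mathbb R^n,$$

*and $f(x)=g(z)$ whenever $x$ encodes $z$.*

Increasing $j$ allows a larger message space but does not increase the slope. This is the source of the factor $\log W$.

*Proof.* **The bumps.** Define

$$u_z(x)=\frac1N\sum_{i=1}^N\cos2\pi\Big(y_i-\frac{\langle R_i,z\rangle}q\Big),\qquad
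\Pi(v)=\sum_{i=j+1}^{2j}\frac{i-j}{j}\binom{2j}{i}v^i(1-v)^{2j-i},$$

and let $P_z=\Pi(u_z^\ell)$. We have $\Pi(0)=0$ and $\Pi(1)=1$. The monomials of $\Pi$ have degrees between $j$ and $2j$, and their coefficients have absolute sum at most $9^j$. Differentiation gives $\Pi'(v)=2\Pr[\operatorname{Bin}(2j-1,v)\ge j]$, which is increasing on $[0,1]$. Hence

$$0\le\Pi(v)\le\Pi'(v)\le2\min\{1,(4v)^j\}\qquad(0\le v\le1). \tag{4}$$

Since $\ell\ge2$, we also have $(4u^\ell)^j\le(4u^2)^{\kappa/2}$.

**The slope.** The average of the squared cosines in $u_z$ is at least $u_z^2$. Therefore $\|\nabla u_z\|^2\le8\pi^2(1-u_z^2)/N$, and

$$\|\nabla(u_z^\ell)\|^2\le\frac{8\pi^2\ell}{N}\cdot\ell u_z^{2\ell-2}(1-u_z^2)\le\frac{8\pi^2\ell}N. \tag{5}$$

The last step holds because the second factor is a binomial probability.

Now use the Johnson argument. The number $u_z(x)$ is the real inner product of the unit vectors $(\mathrm e(y_i))_i/\sqrt N$ and $v_z=(\chi_{R_i}(z))_i/\sqrt N$. The Gram matrix of any $t$ of the vectors $v_z$ has norm at most $1+t\beta$. Thus the $t$-th largest value of $u_z(x)^2$ is at most $1/t+\beta$. By (3) and $\kappa\ge4$,

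$$\sum_z\min\{1,(4u_z^2)^{\kappa/2}\}\le\sum_{t\ge1}\min\{1,(8/t)^2\}+|G|(8\beta)^{\kappa/2}\le17.$$

Together with (4) and (5), this gives, at every $x\in\mathbb R^n$,

$$\sum_zP_z(x)\le34,\qquad\sum_z\|\nabla P_z(x)\|\le C\sqrt{\ell/N}. \tag{6}$$

**Interpolation.** If $x$ encodes $z'$, then $P_z(x)=\nu(z'-z)$ for a fixed nonnegative function $\nu$ with $\nu(0)=1$. Condition (3) forces $\beta\le1/8$, so

$$\sum_{z\ne0}\nu(z)\le2|G|(2\beta)^\kappa\le2(\beta/2)^{\kappa/2}\le\tfrac12.$$

A Neumann series inverts convolution by $\nu$. It gives a real function $g^\sharp$ with $\nu*g^\sharp=g$ and $|g^\sharp|\le2$, and with the same Fourier support as $g$. Put

$$F=\sum_zg^\sharp(z)P_z.$$

Then $F(x)=g(z)$ whenever $x$ encodes $z$. By (6), $|F|\le68$ and $\operatorname{Lip}(F)\le C\sqrt{\ell/N}$.

**The dual expansion.** Write $g^\sharp=\sum_S\alpha_S\chi_S$, with at most $q$ terms and $|\alpha_S|\le2$. Then $F=\sum_S\alpha_SF_S$, where $F_S=\sum_z\chi_S(z)P_z$. For independent uniform indices $i_r\in[N]$ and signs $\sigma_r$, character orthogonality gives

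$$\sum_z\chi_S(z)u_z(x)^t=|G|\;\mathbb E\Big[\mathrm e\Big(\sum_{r=1}^t\sigma_ry_{i_r}\Big)\,\mathbf 1\Big\{\sum_{r=1}^t\sigma_rR_{i_r}=S\Big\}\Big]. \tag{7}$$

The coefficients on the right are nonnegative. Their sum is the value at $x=0$, which is at most $1+|G|\beta^t\le2$ for $t\ge\kappa$.

Only powers $\kappa\le t\le2\kappa$ occur in $P_z$. Hence $F_S$ has real coefficients of absolute sum at most $2\cdot9^j$, and its frequencies satisfy $\|w\|_1\le4\kappa$. If $x$ encodes $z$, each of these frequencies satisfies $\langle w,x\rangle\equiv\langle S,z\rangle/q\pmod1$.

Apply Lemma 6 to each $F_S$, with $T=4\kappa$ and $\eta=1/(2qn)$, to obtain $f_S$. The real network $f=\operatorname{Re}\sum_S\alpha_Sf_S$ agrees with $F$ on all encodings. It also satisfies $\|f-\mathcal A_TF\|_*\le1/n$, which gives the claimed bounds. □

## 6 THE NOISE-FREE SQ LOWER BOUND

We use the orthogonality argument of Blum et al. (1994).

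**Lemma 8** (Parities on the curve)**.** *Take $q=2$, $m\ge2$, $\gamma>0$, and $(X,Z)$ from Lemma 5. Suppose that, for every $S\in G$, the function $f_S$ equals $\gamma\chi_S(z)$ on encodings of $z$. Learning this family to error $\gamma^2/4$ takes at least $\tau^22^m/10$ queries.*

*Proof.* Put $\zeta=2^{1-N_0}$. Suppose $h$ has error at most $\gamma^2/4$ for $f_S$. After clipping to $[-\gamma,\gamma]$, its mean squared distance from $\gamma\chi_S(Z)$ is at most $\gamma^2/4+4\gamma^2\zeta\le\gamma^2/3$. Distinct variables $\gamma\chi_S(Z)$ are $\sqrt2\gamma$ apart in $L^2$. So each hypothesis succeeds for at most one $S$. In particular one query is necessary, which proves the claim when $\tau<4\zeta$, because $m\le N_0$.

Now let $\tau\ge4\zeta$. For a query $\psi$, set $\psi_\pm(x)=(\psi(x,\gamma)\pm\psi(x,-\gamma))/2$. The true expectation is within $2\zeta$ of

$$\mathbb E\psi_+(X)+\mathbb E[\psi_-(X)\chi_S(Z)].$$

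By Bessel's inequality, the last term exceeds $\tau/2$ in magnitude for at most $4/\tau^2$ values of $S$. For all others, $\mathbb E\psi_+(X)$ is a legal answer. Let the oracle return it whenever it is legal.

Fix the learner's coins and follow the path of these answers for $J$ queries. The learner succeeds for at most $4J/\tau^2+1$ values of $S$. Averaging over the coins gives $4J/\tau^2+1\ge\frac23 2^m$. □

*Proof of Theorem 1.* Take $q=2$ and $N=N_0$. There are constants $C_1,C_2\ge1$ such that Proposition 7 gives networks bounded by $C_1$, with slope at most $C_1\sqrt{\ell/n}$ and width at most $(n\ell2^j)^{C_2}$.

Let $\ell$ be the largest even integer not exceeding $(L/(2C_1\epsilon))^2$, and let $j=\lfloor\log_2W/(2C_2)\rfloor$. The hypotheses give $\ell,j\ge2$ and $ck\le\kappa\le k$. Since $\ell\le n$ and $W\ge n^{4C_2}$, the width is at most $W$.

Put $\rho=\kappa/N$ and $m=\lfloor(\kappa/8)\log_2(1/\rho)\rfloor$. The hypothesis $k\le cn$ makes $\rho$ smaller than any required constant, so $2\le m\le N$. By (2), some list has

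$$8\beta\le32\sqrt{\rho\log(1/\rho)/8}\le\rho^{1/4}.$$

Then $(8\beta)^{\kappa/2}\le\rho^{\kappa/8}\le2^{-m}$, which is (3).

Lift each parity $\chi_S$ by Proposition 7 and multiply by $2\epsilon$. For $\epsilon\le1/(2C_1)$, these networks belong to $\mathcal N(W,L)$. Lemma 8 applies with $\gamma=2\epsilon$, and $2^m\ge\frac12(N/\kappa)^{\kappa/8}\ge\frac12(n/k)^{ck}$. □

## 7 A MATCHING ALGORITHM

**Lemma 9** (Low-degree approximation)**.** *In either case of Theorem 2, every $f\in\mathcal N(W,L)$ is within $\epsilon/10$, in $L^2$ of the input law, of a polynomial of degree at most $d$.*

*Proof.* Put $\lambda=L/\sqrt n$ and $\delta=\epsilon/30$. After merging units that share a hyperplane,

$$f(x)=\text{(affine function)}+\sum_{r\le W}a_r|\langle w_r,x\rangle-b_r|,$$

with unit vectors $w_r$ and distinct hyperplanes. At a generic point of the $r$-th hyperplane, the gradient jumps by $2a_rw_r$. Hence $|a_r|\le\lambda$.

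**Subgaussian laws.** Let $s=\delta/(\lambda\sqrt{Kn})$. If $s>1$, the constant $f(\mu)$ has error at most $\delta$, because $\mathbb E\|X-\mu\|^2\le\operatorname{tr}Q$. Otherwise convolve $f$ with a centered Gaussian of covariance $s^2Q$. This changes $f$ by at most $\delta$ everywhere.

Put $\sigma_r^2=w_r^\top Qw_r\le Kn$. Units with $\sigma_r=0$ are almost surely constant. Every other smoothed unit equals $a_r\sigma_rh(T)$, where $T=\langle w_r,X-\mu\rangle/\sigma_r$, $|a_r|\sigma_r\le\delta/s$, and, for some $b$,

$$h(t)=\frac2\pi\int_0^\infty\frac{1-e^{-s^2\xi^2/2}\cos\xi(t-b)}{\xi^2}\,d\xi.$$

This follows by smoothing the identity $|t|=\frac2\pi\int_0^\infty(1-\cos\xi t)\xi^{-2}\,d\xi$.

Let $\Xi=\sqrt{2\log(2W)}/s$, so $\Xi\ge1/s\ge1$. Obtain $h_0$ by deleting the cosine term for $\xi>\Xi$. Then

$$|h-h_0|\le\frac s{2W},\qquad|h_0^{(d)}|\le\Xi^{d-1}\le s\,\Xi^d\quad(d\ge2).$$

The Taylor polynomial of $h_0$ at zero, of degree $d-1$, has error at most

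$$s\,(e\,\Xi|t|/d)^d. \tag{8}$$

The variable $T$ is subgaussian with variance proxy one, so $\mathbb ET^{2d}\le2(2d)^d$. For $d=\lceil60\,\Xi^2\rceil=O(Kk)$, the $L^2$ norm of (8) is at most $\sqrt2\,s2^{-d}\le s/W$. Each smoothed unit is thus approximated within $2\delta/W$, and the total error is at most $3\delta$.

**Arbitrary laws.** Repeat the argument with $Q=I$, $K=1$, and $\mu$ the center of the cube. Now $|T|\le\sqrt n/2$. So (8) is at most $s/(2W)$ once $d\ge e\,\Xi\sqrt n+\log_2(2W)$. This threshold is $O(\sqrt{nk})$, because $\log W\le k\le n$. □

*Proof of Theorem 2.* Let $D=\binom{n+d}d$. We use Theorem 11.3 of Györfi et al. (2002). For labels in $[-1,1]$, least squares on $J$ examples over a linear space of dimension $D$, truncated to $[-1,1]$, has expected squared error at most $CD(1+\log J)/J$ plus eight times the best squared approximation error in that space. Lemma 9 and Markov's inequality give the claim with $J=O(D\epsilon^{-2}\log(2D/\epsilon))$.

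For the SQ learner, take an orthonormal basis $(p_i)$ of the polynomials of degree at most $d$ under the known law. Query $\sqrt\tau\,y\,p_i(x)\mathbf 1\{|p_i(x)|\le\tau^{-1/2}\}$. After rescaling, this estimates $\mathbb E[fp_i]$ within $2\sqrt\tau$. With $\tau=\epsilon^2/(8D)$, the estimated projection has squared error at most $\epsilon^2/100+4D\tau\le\epsilon^2$. □

## 8 CONDITIONAL HARDNESS FOR ALL LEARNERS

*Proof of Corollary 3.* Given $m$ and $q$, put

$$n=\big\lceil2^{\sqrt{m\log_2q}}\big\rceil,\qquad N=N_0,\qquad\ell=2,\qquad j=\lceil4\log_2n\rceil.$$

Then $|G|\le n^{\log_2n}$. By (2), a random list has $8\beta\le n^{-1/4}$ with probability $1-o(1)$, and then (3) holds. Draw such a list and the sampler of Lemma 5. Neither depends on the secret.

The Fourier coefficients of $g_s$ are supported on the multiples of $s$, so there are at most $q$. For a small constant $\epsilon$, Proposition 7 gives a target in $\mathcal N(n^C,1)$ that equals $2\epsilon g_s(z)$ on encodings of $z$.

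Convert each challenge example $(z,y)$ into $(X,2\epsilon y)$, with $X$ drawn given $Z=z$. In the LWR case, each converted example is a noise-free example of the target, except with probability at most $2^{1-N_0}$. Run the learner within its time bound, and compare the sign of its hypothesis with $n$ fresh labels.

If the hypothesis has squared error at most $\epsilon^2$, its sign is wrong with probability at most $1/4+o(1)$. Against random labels it is wrong with probability $1/2$. A threshold of $3/8$ distinguishes the cases with advantage $2/3-o(1)$. The running time is $\operatorname{poly}(n)=\exp(O(\sqrt{m\log m}))$. □

## 9 A SECOND LAYER RESTORES NEAR-EXPONENTIAL HARDNESS

With two hidden layers, the first can decode individual bits and the second can combine them. The combination must stay flat even where decoding fails. A local test lets us fade the output to zero before that happens.

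Let $r$ be a power of two with $4\le r\le n^{1/10}$. Put $v=\lfloor\log_rN_0\rfloor$ and $N=r^v>N_0/r$. Consider the code of all $b:\mathbb F_r^v\to\mathbb F_2$ with

$$\sum_{t\in\mathbb F_r}b(p+th)=0\qquad\text{for all }p,h\in\mathbb F_r^v.$$

These equations have coefficients in $\mathbb F_2$, so their solution spaces over $\mathbb F_2$ and $\mathbb F_r$ have the same dimension $m$. Every polynomial of total degree at most $r-2$ is a solution over $\mathbb F_r$. Thus

$$m\ge\binom{r-2+v}{v}. \tag{9}$$

Take the message $z\in\mathbb F_2^m$ to be the restriction of $b$ to an information set. Writing $b(p)=\langle R_p,z\rangle$ defines a list as in Section 4, with $q=2$. Put $c_p=\cos2\pi y_p$, and define votes and a rejection probability by

$$V_p=\mathbb E_h\prod_{t\ne0}c_{p+th},\qquad\Delta=\frac12\Big(1-\mathbb E_{p,h}\prod_tc_{p+th}\Big).$$

**Lemma 10** (Passing the test forces consensus)**.** *For every $x\in\mathbb R^n$ and every $p$, we have $1-V_p^2\le4r\Delta$.*

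*Proof.* Draw independent uniform $h,h'$, and then independent signs $\xi_{t,t'}$ with means $c_{p+th+t'h'}$. Each row or column with nonzero index has product $-1$ with probability $\Delta$. If none does, then $\prod_{t\ne0}\xi_{t,0}$ and $\prod_{t'\ne0}\xi_{0,t'}$ both equal $\prod_{t,t'\ne0}\xi_{t,t'}$. These two signs are independent with mean $V_p$, so they disagree with probability $(1-V_p^2)/2$. A union bound finishes the proof. □

**Proposition 11** (Two-layer lifting)**.** *For every $S\in\mathbb F_2^m$, some two-hidden-layer ReLU network $f_S$ of polynomial width equals $\chi_S(z)$ on encodings of $z$, and satisfies $|f_S|\le2$ and $\operatorname{Lip}(f_S)\le Cr^{5/2}/\sqrt n$ on $\mathbb R^n$.*

Appendix C assembles this network.

*Proof of Theorem 4.* Apply Lemma 8 to the targets $f_S/2$, which have $L=Cr^{5/2}$. For a fixed $r>a+2$, (9) gives $m=\Omega_r(\log^{r-2}n)$. This proves the first case.

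For the second, let $r$ be the least power of two above $(\log_2n)^{2/\delta}$. Then $v\le r^{\delta/2}$, so $m\ge(r/v)^v\ge N^{1-\delta/2}=\omega(n^{1-\delta})$. □

## 10 DISCUSSION AND LIMITATIONS

Reach and slope play different roles. Maximal reach is compatible with exponential hardness. For polynomial-width shallow networks, a matching slope removes that hardness on every manifold. Under subgaussian laws, what remains is the decoding power of one hidden layer, which accounts for $\Theta(\log^2n)$ hard bits.

The matching upper bound needs subgaussian tails. For arbitrary laws and constant $L/\epsilon$, we leave a gap between $n^{\Omega(\log n)}$ and $\exp(\widetilde O(\sqrt n))$. Our hard networks have polynomial width, whereas those of Dewasurendra have linear width. The codes and frequencies are chosen at random, and the curves remain worst-case objects of exponential length. Corollary 3 assumes subexponential security. We do not know whether two hidden layers give $\exp(n^{\Omega(1)})$ hardness at constant $L$.

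### Reproducibility statement

The results are theoretical. Their proofs are contained in Sections 4–9 and Appendices A–C. Apart from standard inequalities, they use Federer's formula, Dewasurendra's abstract curve, and the least-squares bound of Györfi et al. Each is stated where it is applied.

## REFERENCES

Dorit Aharonov and Oded Regev. Lattice problems in NP ∩ coNP. *Journal of the ACM*, 52(5), 2005.

Abhishek Banerjee, Chris Peikert, and Alon Rosen. Pseudorandom functions and lattices. In *EUROCRYPT*, 2012.

Andrew R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3), 1993.

Avrim Blum, Merrick Furst, Jeffrey Jackson, Michael Kearns, Yishay Mansour, and Steven Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

Sébastien Bubeck, Yin Tat Lee, Eric Price, and Ilya Razenshteyn. Adversarial examples from computational constraints. In *ICML*, 2019.

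Gautam Chandrasekaran, Adam Klivans, Vasilis Kontonis, Raghu Meka, and Konstantinos Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. In *COLT*, 2024.

Sitan Chen, Aravind Gollakota, Adam R. Klivans, and Raghu Meka. Hardness of noise-free learning for two-hidden-layer neural networks. In *NeurIPS*, 2022.

Akshay Degwekar, Preetum Nakkiran, and Vinod Vaikuntanathan. Computational limitations in robust classification and win-win results. In *COLT*, 2019.

Pahan Dewasurendra. Coded manifolds preserve neural hardness at critical reach. Manuscript, n.d.

Herbert Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93(3), 1959.

Surbhi Goel, Varun Kanade, Adam Klivans, and Justin Thaler. Reliably learning the ReLU in polynomial time. In *COLT*, 2017.

Alan Guo, Swastik Kopparty, and Madhu Sudan. New affine-invariant codes from lifting. In *ITCS*, 2013.

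László Györfi, Michael Kohler, Adam Krzyżak, and Harro Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Bobak T. Kiani, Jason Wang, and Melanie Weber. Hardness of learning neural networks under the manifold hypothesis. In *NeurIPS*, 2024.

Frederic Koehler and Beining Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. Preprint, 2025.

Dmitry Krotov and John J. Hopfield. Dense associative memory for pattern recognition. In *NeurIPS*, 2016.

Ronitt Rubinfeld and Madhu Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM Journal on Computing*, 25(2), 1996.

Itay Safran, Ronen Eldan, and Ohad Shamir. Depth separations in neural networks: What is actually being separated? In *COLT*, 2019.

Itay Safran, Daniel Reichman, and Paul Valiant. Depth separations in neural networks: Separating the dimension from the accuracy. arXiv:2402.07248, 2024.

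## A THE MASKED CURVE IN DETAIL

This appendix proves Lemma 5. Put $M=4N_0$, and order the words $\omega\in\{0,1\}^M$ cyclically as binary integers.

We use Lemma 3 and Section 4.1 of Dewasurendra (n.d.), after relabeling the basis. They give a connected closed embedded $C^\infty$ curve $\Gamma\subset\mathbb R^{2^M}$ with reach at least a universal $r_0>0$. It has two pieces for each $\omega$. These are copies of two fixed templates inside $\operatorname{conv}\{e_{\omega-1},e_\omega,e_{\omega+1}\}$, parametrized with speeds in $[c,C]$.

**Vertices.** Let $b=\log_2q$. Read the leading bits of $\omega$ as a message $z\in G$ followed by masks $a_1,\dots,a_{\lceil N/b\rceil}\in\mathbb Z_q$. This uses at most $3N$ bits and leaves a suffix of at least $N_0$ bits. The first $2N$ coordinates of the vertex $E(\omega)\in[0,1]^n$ are

$$x_i=\frac{a_{\lceil i/b\rceil}}q,\qquad x_{N+i}=\frac{(\langle R_i,z\rangle-a_{\lceil i/b\rceil})\bmod q}{q}.$$

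Identify $\{0,1\}^M$ linearly with $\mathbb F_{2^M}$. Let $t=800$, and draw independent uniform nonzero $\alpha_1,\dots,\alpha_t$, as in the Wozencraft ensemble. The next $tM$ coordinates are the bits of $\alpha_1\omega,\dots,\alpha_t\omega$. The remaining coordinates are zero.

For fixed $\omega\ne0$, these $t$ blocks are independent uniform nonzero words. By Hoeffding's inequality, the average of their $tM$ signs exceeds $1/20$ in magnitude with probability at most $2^{t+1}e^{-M}$. With probability $1-e^{-\Omega(n)}$, this happens for no $\omega\neq0$. Fix such multipliers.

**Reach.** Extend $E$ linearly by $e_\omega\mapsto E(\omega)$. Let $w$ have coordinate sum zero and at most nine nonzero entries. Expanding the square shows that the $tM$ code coordinates contribute at least $\frac{tM}4(1-\frac8{20})\|w\|^2$ to $\|Ew\|^2$. Every coordinate of $Ew$ is at most $3\|w\|$ in magnitude. Hence

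$$\frac n{16}\|w\|^2\le\|Ew\|^2\le9n\|w\|^2. \tag{10}$$

This applies to every linear combination of a chord and a tangent of $\Gamma$. So $E(\Gamma)$ is a smooth embedded curve in $[0,1]^n$. Federer's formula (Federer, 1959) states that a closed smooth submanifold $\mathcal M$ has reach

$$\inf_{p\ne p'\in\mathcal M}\frac{\|p'-p\|^2}{2\operatorname{dist}(p'-p,T_p\mathcal M)}.$$

By (10), applying $E$ multiplies the numerator by at least $n/16$ and the denominator by at most $3\sqrt n$. Thus $E(\Gamma)$ has reach at least $r_0\sqrt n/48$.

**The law.** Choose $\omega$, a template, and its parameter uniformly. Let $X$ be the image point, and let $Z$ be the message in $\omega$. By (10), all speeds are $\Theta(\sqrt n)$, so the density is comparable to normalized arclength. We can write

$$X=\sum_{i=-1}^1\lambda_iE(\omega+i),$$

with convex weights $\lambda_i$ independent of $\omega$. Unless the suffix of $\omega$ is all zeros or all ones, the three words share their message and masks, and $X$ encodes $Z$. The exception has probability at most $2^{1-N_0}$. Sampling $X$ given $Z$ takes three vertex evaluations and one template evaluation, which are polynomial-time to any requested precision.

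**Tails.** Each block $\alpha_i\omega$ is uniform on $\{0,1\}^M$, so it has variance proxy $I/4$. Given $z$, the first $2N$ coordinates split into independent groups of at most $2b$ coordinates, and their means do not depend on $z$. Hoeffding's lemma gives this block the proxy $(b/2)I$. Hölder's inequality over the $t+1$ blocks gives $E(\omega)$ the proxy $(t+1)(b/2)I$. The three vectors $E(\omega+i)$ have the same law, so Jensen's inequality transfers this proxy to $X$. □

## B EXACT COMPILATION

This appendix proves Lemma 6. Treating positive and negative coefficients separately, we may assume $c_w\ge0$. Let $B'=\sum c_w>0$. Draw $w_1,\dots,w_J$ independently with probabilities $c_w/B'$, and put

$$\widetilde F(x)=\frac{B'}J\sum_{r=1}^J\mathrm e(\langle w_r,x\rangle).$$

Both $F$ and $\widetilde F$ are $\mathbb Z^n$-periodic. Each function $B'\mathrm e(\langle w,x\rangle)$ and its partial derivatives of order at most two are bounded by $B(1+2\pi D)^2$. It therefore suffices to control values and first derivatives on a grid in $[0,1]^n$ of inverse-polynomial mesh. The logarithm of the grid size is polynomial. Hoeffding's inequality and a union bound give a sample of polynomial size with $\|\mathcal A_T\widetilde F-\mathcal A_TF\|_*\le\eta/2$.

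Now

$$\mathcal A_T\widetilde F(x)=\frac{B'}J\sum_r\varrho(\langle w_r,x\rangle),\qquad\varrho(t)=\phi(t/T)\,\mathrm e(t).$$

The function $\varrho$ is supported on $[-2T,2T]$ and has $|\varrho''|\le C$. Replace it by its linear interpolant on $(qJ')^{-1}\mathbb Z$, which is a combination of $4TqJ'+1$ ReLUs. This changes the sum by $O(B(1+D)/J')$ in $\|\cdot\|_*$. A polynomial integer $J'$ gives the first property.

For the second, let all $\langle w,x\rangle$ be congruent to $\theta$ modulo one. Each is an interpolation node at which the window equals one. The network therefore returns $B'\mathrm e(\theta)=F(x)$. □

## C THE TWO-LAYER NETWORK

This appendix proves Proposition 11. Identify $S$ with a subset of the information set. Put $J=\lceil\log_2n\rceil$ and

$$\Lambda(u)=\frac{\int_0^u(1-t^2)^J\,dt}{\int_0^1(1-t^2)^J\,dt}.$$

This odd polynomial maps $[-1,1]$ to itself and has $\Lambda(1)=1$. The denominator is at least $1/(J+1)$. Hence its coefficients have absolute sum at most $(J+1)2^J$, and

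$$|\Lambda'(u)|\le(J+1)n^{-3}\qquad\text{when }0\le1-u^2\le1/8. \tag{11}$$

**The first layer.** The functions $\Lambda(V_p)$ and $\Delta$ are Fourier sums with real coefficients of polynomial absolute sum. Their frequencies have $\|w\|_1\le D:=2r(2J+1)$. At an encoding, every phase of $\Delta$ is an integer. Since $\Lambda$ is odd, every phase of $\Lambda(V_p)$ is congruent to $b(p)/2$.

Apply Lemma 6 with $T=2nD$, $q=2$, and $\eta=n^{-2}$, and take real parts. This gives networks $\widetilde\Lambda_p$ and $\widetilde\Delta$ that are exact on encodings. On $\mathbb R^n$ they are bounded by a constant $C_3$ and have polynomial slope. Inside $(-2n,2n)^n$, the operator $\mathcal A_T$ acts as the identity. There they match $\Lambda(V_p)$ and $\Delta$ within $n^{-2}$, in value and almost everywhere in gradient.

Define

$$A=\frac14\sum_{p\in S}(1-\widetilde\Lambda_p),\qquad
U=128r\Big(\widetilde\Delta+\frac{C_3+1}{n}\sum_{i=1}^n\min\{n,\operatorname{dist}(x_i,[0,1])\}\Big).$$

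Both are one-hidden-layer networks with polynomial slope, and $|A|,|U|\le n^2$. At an encoding of $z$, we have $U=0$, $A\in\frac12\mathbb Z$, and $\cos2\pi A=\chi_S(z)$.

**The slope.** Let $H=\phi(U)\cos2\pi A$. It vanishes unless $|U|<2$, so suppose $|U|<2$.

If some $|x_i|\ge2n$, then $U\ge128r$. Hence $x\in(-2n,2n)^n$, and

$$\Delta\le\widetilde\Delta+n^{-2}\le\frac1{32r}.$$

Lemma 10 gives $1-V_p^2\le1/8$ for every $p$. Since $\|\nabla V_p\|\le9r$, (11) yields

$$\|\nabla A\|\le\frac n4\big(9r(J+1)n^{-3}+n^{-2}\big)\le\frac1n.$$

Next, $|\partial\Delta/\partial c_p|\le r/(2N)$, so $\|\nabla\Delta\|\le5r/\sqrt N$. The distance term inside the parentheses of $U$ has slope at most $(C_3+1)/\sqrt n$. Using $N>N_0/r$, we obtain $\|\nabla U\|\le Cr^{5/2}/\sqrt n$.

The Lipschitz function $H$ has zero gradient almost everywhere on its zero set. Therefore $\operatorname{Lip}(H)\le Cr^{5/2}/\sqrt n$.

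**The second layer.** Put $P=4n^2$. For $|u|\le n^2$, Poisson summation gives

$$\phi(u)\,\mathrm e(a)=\sum_{i\in\mathbb Z}\frac{\widehat\phi(i/P)}{P}\,\mathrm e\Big(a+\frac{iu}P\Big).$$

The coefficients are real, sum to one, have bounded absolute sum, and decay rapidly in $i/P$. Keep polynomially many terms, and add the omitted coefficients to the term $i=0$. This achieves any prescribed inverse-polynomial error in value and gradient, and it is exact at $u=0$.

Apply Lemma 6 in the two variables $(a,u/P)$, with $q=2$ and with a polynomial $T$ large enough that $\mathcal A_T$ is the identity for $|a|,|u|\le n^2$. Let $\Psi(a,u)$ be the real part of the resulting network. It equals $\cos2\pi a$ when $u=0$ and $a\in\frac12\mathbb Z\cap[-n^2,n^2]$. On the square $|a|,|u|\le n^2$, it approximates $\phi(u)\cos2\pi a$ in value and Lipschitz seminorm.

Set $f_S=\Psi(A,U)$, which has two hidden layers. Since $(A,U)$ has polynomial slope, a small enough inverse-polynomial error gives $\|f_S-H\|_*\le1/n$. The network is exact on encodings and has the stated bounds. □
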